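# Large-Scale Market Equilibrium Computation in Logarithmically Many Passes under Net Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for Fisher markets make one cheap pass over the buyers per iteration. However, their iteration bounds are polynomial in $1/\epsilon$ or contain a condition number, such as a Hoffman constant. We remove both dependences for markets with many buyers and few goods.

Suppose that each of $n$ buyers has a concave, continuous, nonnegative, homogeneous utility for which the $m$ goods are *net (Hicksian) substitutes*. This class contains linear, quasilinear, Leontief and all CES utilities, as well as nested CES utilities whose elasticities do not decrease toward the leaves. Different buyers may have different types. We give a randomized algorithm that finds an $\epsilon$-equilibrium in $O(\log(m/\epsilon))$ passes while storing $\mathrm{poly}(m,\log(n/\epsilon))$ buyers. This general result assumes that small convex programs on stored buyers are solved exactly.

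For any mixture of linear, quasilinear, Leontief and CES buyers, that assumption is unnecessary. The algorithm then uses $\tilde O(\mathrm{nnz}+\mathrm{poly}(m))$ real-number operations, where $\mathrm{nnz}$ counts the nonzero utility coefficients. None of the bounds depends on the valuations, budgets or elasticities.

## 1 Introduction

In a Fisher market, $n$ buyers spend their budgets on $m$ divisible goods, and prices are set so that demand meets supply. The model is used in fair division, advertising and the sharing of computing resources. We study the regime in which the buyers far outnumber the goods, as when many jobs compete for a moderate number of resources. The main cost is then the number of times an algorithm must go through the buyers.

**Market equilibrium.** Goods $1,\dots,m$ have unit supply. Good $0$ is money, which has unlimited supply and fixed price $p_0=1$. Buyer $i$ has budget $B_i>0$, and we choose the unit of money so that $\sum_iB_i=1$. Her utility $u_i:\mathbb R_+^{m+1}\to\mathbb R_+$ is concave, continuous, nonnegative and homogeneous of degree one (CCNH), with $u_i(\mathbf 1)>0$. It need not depend on money. Her *unit cost* is
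$$e_i(p)=\min\{\langle p,x\rangle: x\ge0,\ u_i(x)\ge1\},\qquad p\in\mathbb R_{++}^{m+1}.$$
This function is positive, concave, nondecreasing and homogeneous. The largest utility she can afford is $B_i/e_i(p)$.

For $\epsilon\in(0,1/2]$, an *$\epsilon$-equilibrium* consists of positive prices $p$ and bundles $x_i\ge0$ that satisfy two conditions.

- *Buyer optimality:* $\langle p,x_i\rangle\le B_i$ and $u_i(x_i)\ge(1-\epsilon)B_i/e_i(p)$ for every buyer $i$.
- *Market clearance:* $\sum_ix_{ij}\le1$ for every $j\in[m]$, and $\sum_{j\in[m]}p_j(1-\sum_ix_{ij})\le\epsilon$.

A quasilinear (QL) buyer is a linear buyer who values a unit of money at $1$. Her guarantee applies to the value of her goods plus her leftover money.

If nobody values money, the two conditions give $\sum_iB_iu_i(x_i')/u_i(x_i)\le(1+\epsilon)/(1-\epsilon)$ for every feasible $x'$. Hence $x$ solves the Eisenberg–Gale program [9] to additive error $O(\epsilon)$.

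**First-order methods.** Gao and Kroer [10] proved that projected gradient converges linearly in linear, QL and Leontief markets, with iterations of nearly linear cost. Their rates contain Hoffman constants, which they do not bound in terms of the market size. The primal-dual method of [17] also relies on an error-bound constant. Proportional response [3, 6, 22] has linear rates that deteriorate as an elasticity approaches $0$ or $\infty$, and sublinear rates at these endpoints. Accelerated price adjustment takes $\tilde O(\epsilon^{-1/2})$ iterations to reach objective error $\epsilon$ in linear and QL markets, with data-dependent constants [4].

Other methods avoid these constants at a different cost. Cutting-plane methods use $\tilde O(m)$ passes [16]. A recent interior-point method for sums of low-dimensional losses, the form of the Leontief dual, takes $\tilde O(\sqrt n)$ iterations and $\tilde O(nm+m^6\sqrt n)$ time [18]. For linear buyers alone, Shmyrev's program [20] is a convex-cost flow problem, a class with almost-linear-time algorithms [5]. Those algorithms keep the whole market in memory, and the flow structure is lost when Leontief buyers join.

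We ask whether cheap passes can give linear convergence at a rate that is the same for every market.

**Summary of contributions.** We obtain rate $1/2$ per pass, at the price of additional work on a small weighted sample of buyers, which we call a *panel*.

1. Any differentiable convex function can be minimized over a convex body at rate $1/2$, given approximations of its Bregman divergence with relative error $1/\mathrm{poly}(m)$ (Theorem 1). No error bound is needed.
2. Under net substitutes, a panel chosen in one pass provides such an approximation. An $\epsilon$-equilibrium therefore takes $O(\log(m/\epsilon))$ passes, with $\mathrm{poly}(m,\log(n/\epsilon))$ buyers stored and small convex programs solved exactly (Theorem 2).
3. For arbitrary mixtures of linear, QL, Leontief and CES buyers, the total number of real-number operations is $\tilde O(\mathrm{nnz}+\mathrm{poly}(m))$ (Theorem 3).

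We know of no earlier bound like the second or third, even for markets that mix only linear and Leontief buyers. The main structural step is a nonlinear form of the Slutsky decomposition. A buyer's divergence splits into an income term, which depends on one linear form, and a substitution term, which is submodular. The latter is controlled by pairs of goods.

Several ingredients come from earlier work.

- Kroer et al. [14] replace a market by a smaller one once, with an error determined by that abstraction. Correcting a subsample by the full gradient appears in [19].
- The closest optimization scheme is iterative refinement with sparsified Bregman divergences [1, 12]. The analysis in [12] needs approximately symmetric divergences of superlinear growth. Both properties fail here, and Theorem 1 replaces them by a choice of base point.
- We use sensitivity sampling [15], a square-root bound for the Huber loss in the spirit of [7], and merge-and-reduce [2].
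- Our reduction to pairs is a continuous analogue of an argument of Kenneth and Krauthgamer for submodular hypergraphs [13].

**Notation.** Let $L=\log(2nm/\epsilon)$. The notation $\tilde O$ hides powers of $L$, and "with high probability" means with probability at least $1-e^{-cL}$ for any chosen constant $c$. A *pass* reads the buyers once, in any order. Time counts operations on real numbers, including $\exp$, $\log$, rounding and random sampling. The symbols $\wedge,\vee,\circ$ denote coordinatewise minimum, maximum and product. The Bregman divergence is $D_F(p\|y)=F(p)-F(y)-\langle\nabla F(y),p-y\rangle$. Proofs are in the appendices.

## 2 Linear convergence without an error bound

Let $\mathcal P\subset\mathbb R^m$ be a convex body. Let $F$ be convex and differentiable on a neighborhood of $\mathcal P$, and put $F^*=\min_{\mathcal P}F$.

Suppose that we know $\nabla F(y)$ exactly and $D_F(\cdot\|y)$ up to a small relative error. Minimizing the resulting model may achieve little, because the divergence from $y$ to an optimum can be much larger than $F(y)-F^*$. We instead move to the middle of a sublevel set of the model.

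For $\kappa\ge1$, call $y\in\mathcal S$ a *$\kappa$-center* of a convex set $\mathcal S$ if $y+(y-p)/\kappa\in\mathcal S$ for every $p\in\mathcal S$. Put $\delta=1/(200\kappa)$. Choose $y^0\in\mathcal P$ and a positive $\Delta_0\ge\max_{p\in\mathcal P}D_F(p\|y^0)$, and let $\Delta_t=2^{-t}\Delta_0$. Iteration $t$ has three steps.

1. Obtain a continuous convex function $F_t$ such that
$$|F_t(p)-F(p)|\le\delta\big(D_F(p\|y^t)+\Delta_t\big)\quad\text{for all }p\in\mathcal P.\tag{1}$$
2. Choose $\nu_t$ with $\Delta_t/4\le\nu_t-\min_{\mathcal P}F_t\le3\Delta_t/8$.
3. Let $y^{t+1}$ be a $\kappa$-center of $\mathcal S_t=\{p\in\mathcal P:F_t(p)\le\nu_t\}$.

**Theorem 1.** *For every $t\ge0$,*
$$\{p\in\mathcal P:F(p)-F^*\le\Delta_t/8\}\subseteq\mathcal S_t\subseteq\{p\in\mathcal P:F(p)-F^*\le\Delta_t/2\}.$$
*In particular, $F(y^t)-F^*\le2^{-t}\Delta_0$ for all $t\ge1$.*

**Cost per iteration.** Steps 2 and 3 use only the model. Step 2 is approximate convex minimization. For Step 3 we use the shallow-cut ellipsoid method [11, §4.6]. Its input is a separation oracle for a convex body $\mathcal S$ that contains a ball of radius $r_0$ and lies in a known ball of radius $r_1$. With $\mathrm{poly}(m,\log(r_1/r_0))$ operations and oracle calls, it finds $y$ and a centered ellipsoid $\mathcal E$ such that
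$$y+\frac{\mathcal E}{(m+1)\sqrt m}\subseteq\mathcal S\subseteq y+\mathcal E.$$
We therefore take $\kappa=(m+1)\sqrt m$ from now on.

## 3 Net substitutes

A buyer has *net substitutes* if her unit cost is supermodular:
$$e(p\vee p')+e(p\wedge p')\ge e(p)+e(p').$$
When $e$ is differentiable, $\nabla e(p)$ is the cheapest bundle of utility $1$. The condition then says that raising one price, with utility held fixed, does not lower the demand for any other good.

The CES unit cost with elasticity $\sigma\in[0,\infty)\setminus\{1\}$ and nonzero coefficient vector $\alpha\ge0$ is
$$e(p)=\Big(\sum_j\alpha_jp_j^{1-\sigma}\Big)^{1/(1-\sigma)}.$$
The case $\sigma=0$ is Leontief. We also include Cobb–Douglas costs $\prod_jp_j^{\alpha_j}$ with $\sum_j\alpha_j=1$ as $\sigma=1$, and linear or QL costs $\min_{j:v_j>0}p_j/v_j$ as $\sigma=\infty$. A *nested* CES cost is given by a tree. Its leaves are prices, possibly repeated, and each internal node applies a CES cost to its children.

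**Lemma 1.** *The following buyers have net substitutes:*

1. *all CES buyers, and nested CES buyers whose elasticities are nondecreasing along every path from the root;*
2. *CCNH buyers whose demand is single-valued and satisfies gross substitutes;*
3. *buyers whose unit cost is a sum of supermodular unit costs.*

**A convex program.** Put $\eta=\epsilon/(2m)$, $M=6/\eta$ and $\mathcal P=[\eta/2,3]^m$. We append $p_0=1$ whenever we evaluate a unit cost on $\mathcal P$.

A *surrogate* for $e_i$ is a positive, concave, nondecreasing, homogeneous, supermodular and continuously differentiable function $\bar e_i$ on $\mathbb R^{m+1}_{++}$ with three further properties:

- $\bar e_i\ge e_i$ everywhere;
- $\bar e_i\le(1+\epsilon/2)e_i$ on $\mathcal P$;
- $\nabla\log\bar e_i$ is $(m/\epsilon)^{O(1)}$-Lipschitz on $\mathcal P$, with an absolute constant in the exponent.

We minimize the regularized Eisenberg–Gale dual
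$$F(p)=\sum_{j=1}^m(p_j-\eta\log p_j)-\sum_iB_i\log\bar e_i(p),\qquad p\in\mathcal P.\tag{2}$$

**Lemma 2.** *Every CCNH buyer with net substitutes has a surrogate. Moreover, there is $\tau=(\epsilon/m)^{O(1)}$ in $(0,1)$ such that, if $y\in\mathcal P$ and $F(y)-F^*\le\tau$, then $y$ and the bundles*
$$x_i=\frac{B_i\,\nabla\log\bar e_i(y)}{1+\epsilon/(12m)}\tag{3}$$
*form an $\epsilon$-equilibrium.*

**Income and substitution terms.** Fix $y\in\mathcal P$ and write $p=y\circ\rho$. For $p\in\mathcal P$, the vector $\rho$ lies in $\mathcal Q=[1/M,M]^{m+1}$. Let $\pi_i=y\circ\nabla\log\bar e_i(y)$ be buyer $i$'s spending shares, which sum to $1$. Define
$$R_i(\rho)=\langle\pi_i,\rho\rangle,\qquad K_i(\rho)=\frac{\bar e_i(y\circ\rho)}{\bar e_i(y)}.$$
Thus $R_i$ is the relative cost of her old bundle, and $K_i$ is the relative cost of her old utility. Concavity, monotonicity and homogeneity give $1/M\le K_i\le R_i\le M$ on $\mathcal Q$.

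The Bregman divergence of $-\log\bar e_i$ at $y$ is
$$D_i=R_i-1-\log K_i.$$
We compare it with an income term and a substitution term:
$$H_i=\min\{(R_i-1)^2,|R_i-1|\},\qquad s_i=R_i-K_i.$$

**Lemma 3.** *On $\mathcal Q$, we have $\max\{H_i/4,s_i\}\le D_i\le17(\log M)(H_i+s_i)$.*

A *$C$-certificate* for buyer $i$ consists of a set $E_i$ of ordered pairs of distinct goods and convex functions $g_{ijk}:(0,\infty)\to\mathbb R_+$ with $g_{ijk}(1)=0$. They must satisfy, on $\mathcal Q$,
$$\max_{(j,k)\in E_i}\rho_jg_{ijk}(\rho_k/\rho_j)\ \le\ s_i(\rho)\ \le\ C\sum_{(j,k)\in E_i}\rho_jg_{ijk}(\rho_k/\rho_j).\tag{4}$$

**Lemma 4.** *Under net substitutes, the functions*
$$g_{ijk}(t)=\inf\{s_i(\rho):\rho>0,\ \rho_j=1,\ \rho_k=t\},\qquad j\ne k,$$
*form a $1$-certificate.*

Certificates allow us to sample the population without losing buyers who matter at unusual prices.

**Lemma 5.** *Suppose that every buyer has a $C$-certificate at $y$. Let $\delta,\tau\in(0,1)$ satisfy $\log(1/(\delta\tau))=O(L)$. There is a one-pass algorithm that stores $\tilde O(m^3/\delta^4+Cm^3/\delta^2)$ buyers and returns weights $w\ge0$ supported on stored buyers. With high probability,*
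$$\Big|\sum_i(w_i-B_i)\big(\tau+D_i(\rho)\big)\Big|\le\delta\sum_iB_i\big(\tau+D_i(\rho)\big)\quad\text{for all }\rho\in\mathcal Q.\tag{5}$$
*Suppose that time $T_i\ge1$ suffices to compute $\pi_i$, set up buyer $i$'s certificate and evaluate each of its functions once. Then the pass takes time $\tilde O(\sum_iT_i)$.*

In the same pass we compute total demand at $y$. Up to an additive constant, our model is
$$\langle c,p\rangle-\eta\sum_{j=1}^m\log p_j-\sum_iw_i\log\bar e_i(p),\qquad c_j=1-\sum_i(B_i-w_i)\,\partial_j\log\bar e_i(y).\tag{6}$$
This is the objective (2) for the panel, with supplies corrected by the difference between the population's demand and the panel's demand.

**Theorem 2.** *Suppose that all buyers are CCNH and have net substitutes. Assume that convex programs in $O(m)$ variables, defined by stored buyers, can be solved exactly. Then an $\epsilon$-equilibrium can be computed with high probability in $O(\log(m/\epsilon))$ passes, storing $\tilde O(m^9)$ buyers and $\mathrm{poly}(m,L)$ numbers. The bundles are written out during the last pass.*

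**Remark.** Without net substitutes, the problem contains general linear feasibility. Given $c_1,\dots,c_n\in[-1,1]^m$, let $B_i=1/n$. Let buyer $i$ obtain a unit of utility from either of the bundles $\mathbf 1$ and $\mathbf 1-c_i/2$. Ignoring money, her unit cost is $\langle\mathbf 1,p\rangle-\langle c_i,p\rangle_+/2$.

Suppose that some $p^\circ$ in the simplex satisfies $\langle c_i,p^\circ\rangle\le0$ for all $i$. Then $e_i(p^\circ)=1$, so every feasible allocation has $\sum_iu_i\le1$. At an $\epsilon$-equilibrium, with $\hat p=p/\langle\mathbf 1,p\rangle$,
$$u_i\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{1+\langle c_i,\hat p\rangle_+/2}{n}.$$
Summing gives $\langle c_i,\hat p\rangle\le8n\epsilon$ for all $i$. An extension of Theorem 2 to all CCNH utilities would therefore solve arbitrary linear inequalities over the simplex in logarithmically many passes.

## 4 CES, linear, quasilinear and Leontief utilities

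The certificate in Lemma 4 has order $m^2$ functions per buyer, each defined by a convex program. For a CES buyer, it suffices to compare every good with the one on which she spends the most. The resulting functions have closed forms.

We allow each unit cost to be a sum of at most $r$ CES unit costs, with arbitrary elasticities in $[0,\infty]$. Such a buyer needs $r$ composite resources in fixed proportions. The case $r=1$ includes all three utility classes in [10]. Let $\mathrm{nnz}_i$ be the number of nonzero coefficients of buyer $i$, and let $\mathrm{nnz}=\sum_i\mathrm{nnz}_i$.

**Lemma 6.** *Every such buyer has a surrogate whose value and gradient can be evaluated in time $O(\mathrm{nnz}_i)$. At every $y\in\mathcal P$, it has an $O(m\log^2M)$-certificate with $T_i=\tilde O(\mathrm{nnz}_i)$.*

**Theorem 3.** *Suppose that every unit cost is a sum of at most $r$ CES unit costs. Then an $\epsilon$-equilibrium can be computed with high probability in*
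$$\tilde O\big(\mathrm{nnz}+r\cdot\mathrm{poly}(m)\big)$$
*real-number operations. The pass and storage bounds of Theorem 2 hold, and no exact convex programming subroutine is used.*

**Cost per iteration.** An iteration spends $\tilde O(\mathrm{nnz})$ operations on the population and $\tilde O(r\cdot\mathrm{poly}(m))$ on the panel. Reading the input takes $\mathrm{nnz}$ operations. Thus, once $n$ exceeds $r$ times a fixed polynomial in $m$, computing a high-accuracy equilibrium costs only a polylogarithmic factor more than reading the market.

## 5 Conclusions

Under net substitutes, total demand and a small weighted panel contain enough information to halve a bound on the optimality gap. The rate is unaffected by near-ties, unequal budgets, or the presence of perfect substitutes and perfect complements in the same market.

The polynomial in $m$ is large and has not been optimized. The bounds are for real arithmetic, and we report no experiments. For general nested CES utilities with nondecreasing elasticities, we prove the pass and storage bounds but leave nearly linear running time open.

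## 6 Broader Impact

The results are theoretical. Sampling could raise the concern that buyers with small budgets are overlooked. Here the sample is used only to find prices, and every buyer receives the same $1-\epsilon$ guarantee whether or not she was sampled. We assume truthful reports and do not study the incentives of panel members.

## A Proof of Theorem 1

Write $E=F-F^*$, and let $p^*$ minimize $F$ over $\mathcal P$. We prove the inclusions together with the invariant
$$D_F(p\|y^t)\le(4\kappa+1)\big(E(p)+\Delta_t\big)\quad\text{for all }p\in\mathcal P.\tag{7}$$
It holds for $t=0$ by the choice of $\Delta_0$.

Assume (7) and write $\Delta=\Delta_t$. Since $\delta(4\kappa+2)\le1/32$, inequality (1) gives
$$\frac{31}{32}E(p)-\frac{\Delta}{32}\le F_t(p)-F^*\le\frac{33}{32}E(p)+\frac{\Delta}{32}.$$
Hence $|\min F_t-F^*|\le\Delta/32$, and so
$$\frac{7\Delta}{32}\le\nu_t-F^*\le\frac{13\Delta}{32}.$$
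If $p\in\mathcal S_t$, then $E(p)\le14\Delta/31\le\Delta/2$. If $E(p)\le\Delta/8$, then $F_t(p)-F^*\le41\Delta/256\le7\Delta/32$, so $p\in\mathcal S_t$. This proves both inclusions.

Now put $y=y^{t+1}$ and $\Delta'=\Delta/2$. Consider the affine function $a(p)=\langle\nabla F(y),y-p\rangle$. For $p\in\mathcal S_t$, the point $p^-=y+(y-p)/\kappa$ is also in $\mathcal S_t$. Convexity gives
$$a(p)=\kappa\langle\nabla F(y),p^--y\rangle\le\kappa\big(F(p^-)-F(y)\big)\le\kappa\Delta'.$$

For an arbitrary $p\in\mathcal P$, let $\theta=\Delta'/\max\{\Delta',4E(p)\}$ and $p^\theta=(1-\theta)p^*+\theta p$. Then $E(p^\theta)\le\Delta'/4$, so $p^\theta\in\mathcal S_t$. Also $a(p^*)\ge F(y)-F^*\ge0$. Therefore
$$\theta a(p)\le a(p^\theta)\le\kappa\Delta'.$$
It follows that
$$D_F(p\|y)=F(p)-F(y)+a(p)\le E(p)+\kappa\max\{\Delta',4E(p)\}.$$
This implies (7) for $t+1$. $\square$

## B Net substitutes

### B.1 Proof of Lemma 1

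A continuously differentiable function on the positive orthant is supermodular if each partial derivative $\partial_je$ is nondecreasing in $p_k$ for every $k\ne j$.

For the first claim, start with finite elasticities. We show by induction that, at every internal node $v$, the nonnegative function $e_v^{-\sigma_v}\partial_je_v$ is nondecreasing in $p_k$ for $k\ne j$. Differentiation gives
$$e_v^{-\sigma_v}\partial_je_v=\sum_{c\text{ child of }v}\alpha_ce_c^{-\sigma_v}\partial_je_c,$$
including when $\sigma_v=1$. A leaf contributes $0$ or $\alpha_cp_j^{-\sigma_v}$, neither of which depends on $p_k$. An internal child contributes
$$\alpha_c\,e_c^{\sigma_c-\sigma_v}\,\big(e_c^{-\sigma_c}\partial_je_c\big).$$
Because $\sigma_c\ge\sigma_v$, this is a product of nonnegative functions that are nondecreasing in $p_k$. Multiplying by $e_v^{\sigma_v}$ at the root proves supermodularity. Infinite elasticities follow by taking pointwise limits.

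For the second claim, single-valued demand makes $e$ differentiable, and demand equals $B\nabla\log e$. Gross substitutes says that $\partial_j\log e$ is nondecreasing in $p_k$ for $k\ne j$. The same is then true of $\partial_je=e\,\partial_j\log e$.

The third claim holds because sums of supermodular functions are supermodular. $\square$

### B.2 Proof of Lemma 2

**Surrogates.** Drop the index $i$, and scale the utility so that $e(\mathbf 1)=1$. On $\mathcal P$ we then have $\eta/2\le e\le3$. Put $\mu=\epsilon/(2M)$ and define
$$\bar e(p)=\min\Big\{\sum_jp_j(x_j+\mu x_j^2):x\ge0,\ u(x)\ge1\Big\}.$$
This function is concave, nondecreasing and homogeneous, and $\bar e\ge e$. For $p\in\mathcal P$, a bundle attaining $e(p)$ has all coordinates at most $M$. Hence $\bar e(p)\le(1+\epsilon/2)e(p)$.

The minimizer $x(p)$ is unique. Thus $\bar e$ is continuously differentiable, with $\nabla\bar e=x+\mu\,x\circ x$. On $\mathcal P$ we have $x_j(p)\le2M$. Adding the first-order optimality inequalities for $x=x(p)$ and $x'=x(p')$ yields
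$$\mu\eta\|x-x'\|^2\le\big\langle(p'-p)\circ(\mathbf 1+2\mu x'),\,x-x'\big\rangle.$$
So $x(\cdot)$ is $2/(\mu\eta)$-Lipschitz on $\mathcal P$. Together with $\bar e\ge\eta/2$, this gives the required bound for $\nabla\log\bar e$.

To prove supermodularity, we use the identity
$$\bar e(p)=\max_{z>0}\Big[e(z)-\sum_j\frac{(z_j-p_j)^2}{4\mu p_j}\Big].\tag{8}$$
The left side is at least the right side because
$$p_j(x_j+\mu x_j^2)\ge z_jx_j-\frac{(z_j-p_j)^2}{4\mu p_j}.$$
Equality holds for $x=x(p)$ and $z=p\circ(\mathbf 1+2\mu x)$. For this $z$, first-order optimality gives $e(z)=\langle z,x\rangle$, which proves (8).

The function $-(z_j-p_j)^2/p_j$ has mixed derivative $2z_j/p_j^2\ge0$. Hence the bracket in (8) is jointly supermodular in $(z,p)$. Maximizing over $z$ preserves supermodularity [21]: if $z,z'$ are optimal for $p,p'$, use $z\vee z'$ and $z\wedge z'$ for $p\vee p'$ and $p\wedge p'$.

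**From a minimizer to an equilibrium.** This part applies to any choice of surrogates. On the positive orthant, $F$ tends to infinity at the boundary and at infinity, because $\bar e_i(p)\le\bar e_i(\mathbf 1)\max_jp_j$. At its minimizer,
$$p_j^*=\eta+\sum_iB_i\,p_j^*\,\partial_j\log\bar e_i(p^*)\in[\eta,1+\eta].$$
Thus $p^*$ is interior to $\mathcal P$.

On $\mathcal P$, the function $F$ is $\eta/9$-strongly convex, and its gradient is $\Lambda$-Lipschitz for some $\Lambda=(m/\epsilon)^{O(1)}$. If $F(y)-F^*\le\tau$, then $\|\nabla F(y)\|\le\Lambda\sqrt{18\tau/\eta}$. Choose $\tau$ so that this is at most $\epsilon'=\epsilon/(12m)$.

Total demand for good $j$ is
$$d_j=\sum_iB_i\,\partial_j\log\bar e_i(y)=1-\eta/y_j-\partial_jF(y).$$
Therefore $d_j\le1+\epsilon'$, and the allocation (3) is feasible. The value of the unsold goods is at most
$$\sum_{j=1}^my_j(1+\epsilon'-d_j)\le m\eta+6m\epsilon'=\epsilon.$$
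By homogeneity, $x_i$ costs $B_i/(1+\epsilon')$.

Finally, for every $z>0$ we have $\langle z,\nabla\bar e_i(y)\rangle\ge\bar e_i(z)\ge e_i(z)$. The set $\{x\ge0:u_i(x)\ge1\}$ is closed, convex and upward closed. By separation it contains $\nabla\bar e_i(y)$. Consequently,
$$u_i(x_i)\ge\frac{B_i}{(1+\epsilon')(1+\epsilon/2)e_i(y)}\ge(1-\epsilon)\frac{B_i}{e_i(y)}.\qquad\square$$

### B.3 Proof of Lemma 3

Drop the index $i$, and let $\psi(t)=t-1-\log t\ge0$. Then
$$D=\psi(R)+\log(R/K)=s+\psi(K).$$
The second expression gives $D\ge s$. The first gives
$$D\ge\psi(R)\ge\frac{(R-1)^2}{2(1+|R-1|)}\ge\frac H4.$$

If $K\ge1/2$, then $R\ge1/2$ and hence $\psi(R)\le H$. Also $\log(R/K)\le s/K\le2s$, so $D\le H+2s$.

If $K<1/2$, then $D\le s+\log M$. In this case either $s\ge1/4$, or $R<3/4$ and $H\ge1/16$. Thus $1\le16(H+s)$. Since $\log M\ge1$, the upper bound follows in both cases. $\square$

### B.4 Proof of Lemma 4

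On the whole positive orthant, $s=R-K$ is nonnegative, convex, homogeneous and submodular, with $s(\mathbf 1)=0$. Each $g_{jk}$ is therefore nonnegative and convex, and vanishes at $1$. Homogeneity gives the left inequality in (4).

Nonnegativity and submodularity imply
$$\max\{s(\rho\vee\rho'),\,s(\rho\wedge\rho')\}\le s(\rho)+s(\rho').\tag{9}$$
Fix $\rho$ and $\gamma>0$. For each $j\ne k$, choose a positive vector $\rho^{jk}$ that agrees with $\rho$ in coordinates $j$ and $k$ and satisfies
$$s(\rho^{jk})\le\rho_jg_{jk}(\rho_k/\rho_j)+\gamma.$$
The vector $\bigwedge_{k\ne j}\rho^{jk}$ is at most $\rho$, with equality in coordinate $j$. Hence
$$\rho=\bigvee_j\bigwedge_{k\ne j}\rho^{jk}.$$
Repeated use of (9) gives $s(\rho)\le\sum_{j\ne k}s(\rho^{jk})$. Let $\gamma\to0$. $\square$

### B.5 Proof of Lemma 5

Put $\delta_0=\delta/(2+2\log_2n)$ and
$$N_0=\Theta\big(m^3L^5/\delta_0^4+Cm^3L^3/\delta_0^2\big),$$
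with a sufficiently large constant. We first show how to halve a weighted set of $N$ buyers, for $N_0\le N\le n$, with relative error $\delta_0$.

Let their weights be $w_i>0$. Write $W=\sum_iw_i$, $\ell_i=\tau+D_i$ and $\ell=\sum_iw_i\ell_i$. On $\mathcal Q$ we have $\tau\le\ell_i\le2M$.

**A finite grid.** As functions of $\log\rho$ in the maximum norm, $R_i$ is $M$-Lipschitz and $\log K_i$ is $1$-Lipschitz. Let $\xi=\delta_0\tau/(16M)$, and let $\mathcal G$ consist of the points of $\mathcal Q$ with $\log\rho\in\xi\mathbb Z^{m+1}$. Rounding $\log\rho$ toward zero gives a point of $\mathcal G$ and changes every $\ell_i$ by a factor in $[1-\delta_0/8,1+\delta_0/8]$. It therefore suffices to obtain relative error $\delta_0/2$ on $\mathcal G$. Note that $\log|\mathcal G|=O(mL)$.

We next compute scores $\beta_i$ such that
$$w_i\ell_i(\rho)\le\beta_i\,\ell(\rho)\quad\text{for all }\rho\in\mathcal G.\tag{10}$$
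If $w_i<\tau W/(2MN)$, then $\beta_i=1/N$ works. For the other buyers we bound the two terms of Lemma 3 separately.

**Income terms.** Divide these buyers into $O(L)$ classes, each with weights within a factor of $2$. For a class $I$, consider the matrix with rows $\pi_i$, $i\in I$. Constant-factor upper approximations to all its leverage scores can be computed with high probability in time $\tilde O(\sum_{i\in I}T_i+m^3)$ [8]. This gives numbers $\lambda_i\le1$ with $\sum_{i\in I}\lambda_i=O(m)$ and
$$\langle\pi_i,z\rangle^2\le\lambda_i\sum_{l\in I}\langle\pi_l,z\rangle^2\quad\text{for all }z.$$

The function $h(t)=\min\{t,\sqrt t\}$ is nondecreasing and subadditive. It also satisfies $h(\lambda t)\le\sqrt\lambda\,h(t)$ for $\lambda\in[0,1]$. Since $H_i=h(\langle\pi_i,\rho-\mathbf 1\rangle^2)$, Lemma 3 gives
$$w_iH_i\le w_i\sqrt{\lambda_i}\sum_{l\in I}H_l\le2\sqrt{\lambda_i}\sum_{l\in I}w_lH_l\le8\sqrt{\lambda_i}\,\ell.\tag{11}$$
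By Cauchy–Schwarz, the sum of $\sqrt{\lambda_i}$ over all classes is $O(\sqrt{NmL})$.

**Substitution terms.** For each ordered pair $(j,k)$, define
$$G_{jk}(t)=\frac{\tau W}{M}+\sum_{i:(j,k)\in E_i}w_ig_{ijk}(t).$$
By (4) and $s_i\le D_i$,
$$\rho_jG_{jk}(\rho_k/\rho_j)\le\ell(\rho).\tag{12}$$
In particular, $\tau W/M\le G_{jk}\le2M^2W$ on $[M^{-2},M^2]$. Each $g_{ijk}$, and hence $G_{jk}$, is nondecreasing as its argument moves away from $1$ in either direction.

For $\rho\in\mathcal G$, the ratio $\rho_k/\rho_j$ belongs to $e^{\xi\mathbb Z}\cap[M^{-2},M^2]$. Starting from $1$, partition each side of this set into maximal consecutive intervals on which $G_{jk}$ grows by at most a factor of $2$. There are $O(L)$ intervals, and binary search finds them with $O(L^2)$ evaluations of $G_{jk}$.

Let $\mathcal T_{jk}$ contain, for each interval, its endpoint farthest from $1$. If $t=\rho_k/\rho_j$ lies in the interval with endpoint $t'\in\mathcal T_{jk}$, then (12) gives
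$$\frac{w_i\rho_jg_{ijk}(t)}{\ell(\rho)}\le\frac{w_ig_{ijk}(t)}{G_{jk}(t)}\le\frac{2w_ig_{ijk}(t')}{G_{jk}(t')}.\tag{13}$$
For fixed $j,k,t'$, the right side sums over $i$ to at most $2$.

**Sampling.** By Lemma 3, (4), (11) and (13), inequality (10) holds with
$$\beta_i=\frac{w_i}{W}+17(\log M)\Big(8\sqrt{\lambda_i}+2C\sum_{(j,k)\in E_i}\ \sum_{t'\in\mathcal T_{jk}}\frac{w_ig_{ijk}(t')}{G_{jk}(t')}\Big).$$
The total score is
$$\sum_i\beta_i=O\big(L\sqrt{NmL}+Cm^2L^2\big).$$

Let $A=\Theta(mL/\delta_0^2)$, with a sufficiently large constant. Keep buyer $i$ independently with probability $q_i=\min\{1,A\beta_i\}$, and give her weight $w_i/q_i$ if she is kept. At a fixed $\rho\in\mathcal G$, the new weighted sum has expectation $\ell(\rho)$. Each term that is not deterministic lies in $[0,\ell(\rho)/A]$.

By Bernstein's inequality, the relative error exceeds $\delta_0/2$ with probability at most $2\exp(-\Omega(\delta_0^2A))$. A union bound covers $\mathcal G$. The choice of $N_0$ gives $A\sum_i\beta_i\le N/4$, so at most $N/2$ buyers remain with high probability. Since $N\ge m^3$, the whole procedure takes time $\tilde O(\sum_iT_i)$, where the sum is over these $N$ buyers.

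**One pass.** Read the buyers in blocks of $N_0$, with weights $B_i$, and assign each block level $0$. Whenever two sets have the same level, merge them, halve the union if it has more than $N_0$ buyers, and raise the level by one. At the end, return the union of the remaining sets.

There are at most $1+\log_2n$ levels, so $O(N_0L)$ buyers are stored. The relative errors multiply across levels, and the choice of $\delta_0$ yields (5). Each buyer takes part in at most one halving per level, which gives the time bound. A union bound over the at most $n$ halvings completes the proof. $\square$

### B.6 Proof of Theorem 2

Use one pass to normalize the budgets. Take the surrogates and $\tau$ from Lemma 2, and run the method of §2 on (2) from any $y^0\in\mathcal P$. With $\psi$ as in Appendix B.3,
$$D_F(p\|y)=\eta\sum_{j=1}^m\psi(\rho_j)+\sum_iB_iD_i(\rho)\le4M.$$
We may therefore take $\Delta_0=4M$.

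While $\Delta_t>\tau$, make one pass at $y=y^t$. It computes $F(y)$, $\nabla F(y)$ and the weights of Lemma 5, using the certificates of Lemma 4 and fresh randomness. Define
$$F_t(p)=F(y)+\langle\nabla F(y),p-y\rangle+\eta\sum_{j=1}^m\psi(\rho_j)+\sum_iw_i\big(\tau+D_i(\rho)\big)-\tau.$$
This function is convex and equals (6) up to a constant. Replacing $w$ by $B$ in the formula gives $F$ exactly. Hence (5) implies
$$|F_t-F|\le\delta\big(\tau+D_F(\cdot\|y)\big),$$
and so (1) holds. Steps 2 and 3 use only the panel.

After $\lceil\log_2(4M/\tau)\rceil=O(\log(m/\epsilon))$ iterations, Theorem 1 gives $F(y^t)-F^*\le\tau$. All passes succeed with high probability by a union bound. A final pass writes out (3).

Since $1/\delta=O(m^{3/2})$ and $C=1$, Lemma 5 stores $\tilde O(m^9)$ buyers. The exact subroutine is used only to evaluate the surrogates, their gradients and the certificates. $\square$

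## C CES, linear, quasilinear and Leontief utilities

### C.1 Proof of Lemma 6

**Surrogates.** Let $\bar\sigma=1+4\log(m+1)/\epsilon$. A CES summand with elasticity $\sigma\in(\bar\sigma,\infty]$ can be written as $1/\|v/p\|_{\sigma-1}$, where the division is coordinatewise. Replace it by
$$\frac{(m+1)^{1/(\bar\sigma-1)}}{\|v/p\|_{\bar\sigma-1}},$$
and leave the other summands unchanged. Comparison of norms gives
$$e\le\bar e\le\exp(\epsilon/4)\,e\le(1+\epsilon/2)\,e.$$
The function $\bar e$ is a sum of CES costs with elasticities at most $\bar\sigma$, so it is supermodular by Lemma 1. Direct differentiation gives
$$0\le\partial_j\bar e\le\frac{\bar e}{p_j},\qquad|\partial_j\partial_k\bar e|\le\frac{\bar\sigma\,\bar e}{p_jp_k}.$$
These inequalities imply the Lipschitz bound. Thus $\bar e$ is a surrogate, and its value and gradient can be evaluated in linear time.

**A formula for the substitution term.** First consider one CES cost with finite elasticity $\sigma$ and spending shares $\pi$. We ignore goods with zero share. If $\sigma=0$ or only one good remains, then $s=0$ and there is nothing to prove. Otherwise, define
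$$\phi(t)=\int_1^t(1-z^{-\sigma})\,dz,\qquad\Phi(a,b)=b\,\phi(a/b).$$
The function $\Phi$ is nonnegative, jointly convex and zero on the diagonal. It is therefore nondecreasing as either argument moves away from the other.

Here $K$ is the $\pi$-weighted power mean of $\rho$ with exponent $1-\sigma$. We claim that
$$s(\rho)=\min_{\zeta>0}\sum_k\pi_k\Phi(\rho_k,\zeta),\tag{14}$$
with the minimum attained at $\zeta=K$. Indeed,
$$\partial_\zeta\Phi(a,\zeta)=-\sigma\,\frac{(a/\zeta)^{1-\sigma}-1}{1-\sigma},$$
where the fraction means $\log(a/\zeta)$ if $\sigma=1$. The weighted sum of these derivatives vanishes at $K$. Substituting $\zeta=K$ gives the value $R-K$.

Let $j$ be a good with the largest share. For $k\ne j$, put
$$\Gamma_k=\min_{\zeta>0}\big[\pi_j\Phi(\rho_j,\zeta)+\pi_k\Phi(\rho_k,\zeta)\big].$$
By the same calculation, the minimizer $\zeta_k$ is a weighted power mean of $\rho_j$ and $\rho_k$, and so lies between them. We can write $\Gamma_k=\rho_jg_{jk}(\rho_k/\rho_j)$. The function $g_{jk}$ is nonnegative and convex, vanishes at $1$, and can be evaluated in constant time. Dropping terms in (14) shows that $\Gamma_k\le s$.

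**Two estimates.** Let $\chi(u)=(1-e^{-u})(1-e^{-\sigma u})$ for $u\ge0$. This function is nondecreasing. Each factor is concave and vanishes at zero, so $\chi(\lambda u)\le\lambda^2\chi(u)$ for $\lambda\ge1$. For $a\ge b$ and $u=\log(a/b)$, we claim that
$$\Phi(a,b)\le a\chi(u),\qquad\min\{\Phi(a,b),\Phi(b,a)\}\ge\frac a2\,\chi\Big(\frac{\min\{u,1\}}3\Big).\tag{15}$$

Since $\phi'$ is increasing and concave with $\phi'(1)=0$, we have $a\chi(u)/2\le\Phi(a,b)\le a\chi(u)$. For the other order of the arguments, Jensen's inequality gives
$$\Phi(b,a)=a\int_{e^{-u}}^1(z^{-\sigma}-1)\,dz\ge a(1-e^{-u})(\bar z^{-\sigma}-1),\qquad\bar z=\frac{1+e^{-u}}2.$$
As a function of $u$, $\log\bar z$ is convex and decreasing. It is zero at $0$ and less than $-1/3$ at $1$. Thus $\bar z\le e^{-v}$ for $v=\min\{u,1\}/3$, and $\Phi(b,a)\ge a\chi(v)$. This proves (15).

**The upper bound in (4).** Let
$$\Gamma=\max_{k\ne j}\Gamma_k,\qquad\zeta=\min\{\rho_j,\min_{k\ne j}\zeta_k\},\qquad U=2\log M.$$
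We bound every term of (14) at this $\zeta$. The term $\pi_j\Phi(\rho_j,\zeta)$ is either zero or part of some $\Gamma_k$, so it is at most $\Gamma$. For $k\ne j$ there are three cases.

1. If $\rho_k\le\zeta$, then $\rho_k\le\zeta\le\zeta_k$. Hence $\pi_k\Phi(\rho_k,\zeta)\le\pi_k\Phi(\rho_k,\zeta_k)\le\Gamma$.

2. If $\zeta<\rho_k\le\rho_j$, then $\pi_k\Phi(\rho_k,\zeta)\le\pi_j\Phi(\rho_j,\zeta)\le\Gamma$.

3. If $\rho_k>\rho_j$, consider the chain $\rho_k\ge\zeta_k\ge\rho_j\ge\zeta$. Assign its three links the costs $\Phi(\rho_k,\zeta_k)$, $\Phi(\rho_j,\zeta_k)$ and $\Phi(\rho_j,\zeta)$. Each cost is at most $\Gamma/\pi_k$, because $\pi_k\le\pi_j$.

   The logarithmic lengths of the links sum to $u=\log(\rho_k/\zeta)\le U$. Take the first link from the top whose length is at least $\min\{u,1\}/3$. Its upper end is at least $e^{-2/3}\rho_k\ge\rho_k/2$. By (15), its cost is at least
$$\frac{\rho_k}{4}\chi\Big(\frac{\min\{u,1\}}9\Big)\ge\frac{\rho_k}{4}\chi\Big(\frac u{9U}\Big)\ge\frac{\rho_k\chi(u)}{324U^2}\ge\frac{\Phi(\rho_k,\zeta)}{324U^2}.$$
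   Hence $\pi_k\Phi(\rho_k,\zeta)\le324U^2\Gamma$.

Summing gives $s\le324(m+1)U^2\Gamma$, which proves (4) for one CES cost.

**Sums.** If $\bar e=\sum_l\bar e^{(l)}$, then
$$s=\sum_l\omega_ls^{(l)},\qquad\omega_l=\bar e^{(l)}(y)/\bar e(y).$$
For each ordered pair, add the corresponding functions of the summands with weights $\omega_l$. Both inequalities in (4) are preserved, with the same $C$. The total number of terms is at most $\mathrm{nnz}_i$. $\square$

### C.2 Proof of Theorem 3

Run the algorithm of Appendix B.6 with the surrogates and certificates of Lemma 6. Since $C=\tilde O(m)$, the panel still has $\tilde O(m^9)$ buyers. By Lemma 5, each pass takes time $\tilde O(\mathrm{nnz}+m)$, including the computation of total demand.

Each panel member has at most $r(m+1)$ coefficients. The value and gradient of $F_t$ can therefore be evaluated in time $\tilde O(r\cdot\mathrm{poly}(m))$. This also gives a separation oracle for $\mathcal S_t$.

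Throughout the algorithm, $\Delta_t>\tau=(\epsilon/m)^{O(1)}$, and the range of $F_t$ on $\mathcal P$ has length $(m/\epsilon)^{O(1)}$. The ellipsoid method thus finds a point whose value is within $\Delta_t/8$ of $\min F_t$ using $\mathrm{poly}(m,L)$ evaluations. Adding $\Delta_t/4$ to that value implements Step 2.

The minimizer of $F$ is at distance at least $\eta/2$ from the boundary of $\mathcal P$, and $F$ is $(m/\epsilon)^{O(1)}$-Lipschitz on $\mathcal P$. By the first inclusion in Theorem 1, $\mathcal S_t$ contains a ball of radius $(\epsilon/m)^{O(1)}$. Step 3 therefore also takes $\mathrm{poly}(m,L)$ evaluations and operations.

There are $O(\log(m/\epsilon))$ iterations, and writing out (3) takes time $O(\mathrm{nnz})$. The total is $\tilde O(\mathrm{nnz}+r\cdot\mathrm{poly}(m))$. $\square$
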